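# On the gap between quantum training sets and quantum advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Guijarro proved that a training set, classical or quantum, is weaker than advice, provided that its distribution is fixed or efficiently samplable. It was left open whether a quantum training set remains weaker than quantum advice when the distribution is arbitrary. We show that it does, unconditionally for relational problems and relative to a classical oracle for languages, where
$$\mathsf{BQP/mpoly}\subsetneq\mathsf{BQP/qsamp(All)}\subsetneq\mathsf{BQP/qpoly}.$$
We also find the exact threshold. Quantum examples on $n$-bit strings can replace unentangled advice registers of $w(n)$ qubits whenever $n-w(n)=\omega(\log n)$, and relative to our oracle they can do so in no other case. The lower bound strengthens the recent oracle separation of quantum from classical advice: for any fixed $c$, it excludes all advice states prepared by circuits of size $2^{n^c}$. Finally, we show that any superlogarithmic amount of classical advice suffices to escape $\mathsf{BPP/samp}$. This cannot be improved without proving $\mathsf P\ne\mathsf{NP}$.

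## 1 Introduction

Advice is side information that depends on the input only through its length. Strings of polynomial length give the class $\mathsf{P/poly}$ [1], and states of polynomially many qubits give $\mathsf{BQP/qpoly}$ [2]. A learning algorithm receives side information of a special form, namely labeled examples. Huang et al. [3] modeled this by the class $\mathsf{BPP/samp}$ and placed it inside $\mathsf{P/poly}$. Further properties of this class appear in [4].

The main theorem of Pérez-Guijarro [5] is that $\mathsf{BPP/samp}\subsetneq\mathsf{P/poly}$, together with its counterpart for the quantum examples of [6]. The proof diagonalizes against countably many sequences of distributions. Classically, some restriction on the distributions is unavoidable, since [5] also shows that $\mathsf{BPP/samp(All)}=\mathsf{P/poly}$. Whether the restriction is needed in the quantum case, that is, whether $\mathsf{BQP/qsamp(All)}$ equals $\mathsf{BQP/qpoly}$, is left open there.

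Since $\mathsf{BQP/qpoly}\subseteq\mathsf{PP/poly}$ [7], separating these two classes would prove $\mathsf{PP}\not\subseteq\mathsf{P/poly}$. It is therefore natural to turn to oracles or to relational problems. Quantum advice was separated from *classical* advice relative to a quantum oracle in [8], and with classical access to the oracle in [9]. Bostanci, Huang and Vaikuntanathan [10] obtained a standard classical oracle, and their result was extended to zero error [11] and to clonable advice [12]. For relations, Aaronson, Buhrman and Kretschmer [13] gave an unconditional separation.

These results do not settle the question. The advice in [13] can itself be obtained from uniform quantum examples of an $n$-bit function. More generally, one might try to replace a training set by a description of its distribution and then apply a lower bound for classical advice. But that description takes more than $2^n$ bits, and $2^n$ bits of advice decide every language.

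In this work, we prove a lower bound that uses two limitations of a training set at once: its description has bounded, though exponential, length, and it occupies only polynomially many qubits. This removes the restriction on the distribution from the quantum separation of [5]. We do so for languages relative to a classical oracle (Theorem 3) and for relations without any oracle (Theorem 4). A matching simulation (Theorem 2) makes the result for languages exact. Before that, we sharpen the classical separation of [5] by an elementary refinement of its proof (Theorem 1).

Our hard problem is a variant of the code intersection problem of Yamakawa and Zhandry [14], whose algorithm follows Regev [15] and was adapted to advice by Liu [16]. From [10] we take the use of dense sets and of the expanders of Kalev and Ta-Shma [17], and the way a random language is hidden behind the solutions. The first step of our lower bound is the sampling argument of [18, 19, 10]. Two steps are new. We plant the relevant part of the oracle in a random set, which makes the oracle nearly independent of the language. The second-moment calculation used for this is in the style of [20]. We also hash the symbols of the code, which shrinks the advice registers to the optimal size.

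## 2 Notation

We identify a language with its indicator function, and $\log$ has base 2. A *length function* is a polynomially bounded function $\mathbb N\to\mathbb N$ computable in time $\mathrm{poly}(n)$. An algorithm *decides* a language if it is correct with probability at least $2/3$ on every input. Finitely many input lengths can always be handled by a table.

Quantum algorithms are uniform over a fixed finite universal gate set, so there are countably many of them. A classical oracle is a set of strings that may be queried in superposition. The size of a circuit counts its qubits and gates, and an oracle gate on $j$ wires counts $j$.

For a distribution $D$ and a labeling function $h$ on $\{0,1\}^\ell$, the corresponding *quantum example* is
$$|D,h\rangle=\sum_{z\in\{0,1\}^\ell}\sqrt{D(z)}\,|z\rangle|h(z)\rangle .$$

**Definition 1** ([3, 5]). Let $D=\{D_n\}$, where $D_n$ is a distribution on $\{0,1\}^n$. A language $L$ is in $\mathsf{BPP/samp}(D)$ if a polynomial-time randomized algorithm decides it when given, at length $n$, polynomially many independent pairs $(z,L(z))$ with $z\sim D_n$. It is in $\mathsf{BQP/qsamp}(D)$ if a polynomial-time quantum algorithm decides it from polynomially many copies of $|D_n,L\rangle$. The unions over all $D$ samplable in classical polynomial time are $\mathsf{BPP/samp}$ and $\mathsf{BQP/qsamp}$. The unions over all $D$ are $\mathsf{BPP/samp(All)}$ and $\mathsf{BQP/qsamp(All)}$.

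We write $\mathsf{BQP/qsamp}_\ell\mathsf{(All)}$ when $D_n$ is instead an arbitrary distribution on $\{0,1\}^{\ell(n)}$. The class of [5] is the case $\ell(n)=n$.

**Definition 2.** An *$s$-menu* is a sequence $F=\{F_n\}$, where $F_n$ is a set of at most $2^{s(n)}$ distributions on $\{0,1\}^n$. For a countable set $\mathcal F$ of $s$-menus, $\mathsf{BPP/samp}(\mathcal F)$ is the union of $\mathsf{BPP/samp}(D)$ over all $F\in\mathcal F$ and all $D\in\prod_nF_n$. The class $\mathsf{BQP/qsamp}(\mathcal F)$ is defined in the same way.

For example, samplers that receive $s(n)$ bits of advice define countably many $s$-menus, whatever their running time. The separations of [5] concern $s=0$.

**Definition 3.** $\mathsf P/a$ is deterministic polynomial time with $a(n)$ bits of advice. The classes $\mathsf{BQP/mpoly}$ and $\mathsf{BQP/qpoly}$ are quantum polynomial time with polynomial-size classical and quantum advice, respectively. In $\mathsf{BQP/qpoly}[w]$, the advice must be a tensor product of polynomially many pure states of $w(n)$ qubits each.

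## 3 Sampling advice and Short advice

We first ask how many distributions are needed to imitate a given amount of classical advice.

**Theorem 1.** *Let $a$ and $s$ be length functions.*

*(i) If $\dfrac{a(n)-s(n)}{(1+a(n)/n)\log n}$ is unbounded above, then $\mathsf P/a\not\subseteq\mathsf{BQP/qsamp}(\mathcal F)$ for every countable set $\mathcal F$ of $s$-menus.*

*(ii) If $a(n)\le s(n)+O(\log n)$, then $\mathsf P/a\subseteq\mathsf{BPP/samp}(\mathcal F)$ for some countable set $\mathcal F$ of $s$-menus.*

For $a(n)=O(n)$, the two hypotheses are complementary. Part (i) rests on the following count.

**Lemma 1.** *Fix a distribution $D$ and a quantum algorithm that receives $p\ge1$ examples. Among the Boolean functions $c$ with at most $u\ge1$ ones, at most $(40up+1)^u$ are computed from $|D,c\rangle^{\otimes p}$ with probability at least $2/3$ on every input.*

*Proof.* Call $z$ heavy if $D(z)>1/(40up)$. There are at most $40up$ heavy strings, so the functions in question have at most $(40up+1)^u$ restrictions to them. Suppose that $c\ne c'$ have the same restriction. They differ on at most $2u$ strings, none heavy, so $\langle D,c|D,c'\rangle\ge1-1/(20p)$. The two training sets are then within trace distance
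$$\sqrt{1-(1-1/(20p))^{2p}}\le\sqrt{1/10}<1/3 .$$
On an input where $c$ and $c'$ differ, the algorithm cannot be correct for both. ∎

*Proof of Theorem 1.* (i) For large $n$, cut $\alpha\in\{0,1\}^{a(n)}$ at fixed positions into $u=O(1+a(n)/n)$ pieces $\alpha_i$ of at most $n/2$ bits. Let $c_\alpha$ be the indicator of the $u$ strings $(i,\alpha_i,0\cdots0)\in\{0,1\}^n$. These functions are distinct and are efficiently computable from $\alpha$.

Fix an algorithm, its polynomial $p$, and $F\in\mathcal F$. By Lemma 1, the number of $\alpha$ for which the algorithm computes $c_\alpha$ with some distribution in $F_n$ is at most $2^{s(n)+O(u\log n)}$. This is less than $2^{a(n)}$ for infinitely many $n$. There are countably many triples (algorithm, $p$, $F$), so we can assign a different such length to each, and choose at that length an $\alpha$ on which the triple fails. With arbitrary choices at the other lengths, this defines a language in $\mathsf P/a\setminus\mathsf{BQP/qsamp}(\mathcal F)$.

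(ii) We build one menu for each polynomial-time machine with advice. Each advice prefix $\beta$ of length $\min(a(n),s(n))$ has polynomially many completions. Choose a nonempty set $X_\beta\subseteq\{0,1\}^n$ of polynomial size on which any two completions that define different functions disagree.

Read strings as integers. Give weight 2 to each string $2i+\beta_i$, add weight 1 to each element of $X_\beta$, and normalize. The total weight is polynomial. Hence, with high probability, polynomially many samples cover $X_\beta$ and reveal each $\beta_i$ through the frequencies of $2i$ and $2i+1$. The algorithm then uses any completion of $\beta$ consistent with the labels. All such completions define the correct function. ∎

**Corollary 1.1.** *If the length function $a$ is not $O(\log n)$, then $\mathsf P/a\not\subseteq\mathsf{BQP/qsamp}$, and hence $\mathsf P/a\not\subseteq\mathsf{BPP/samp}$. If $a=O(\log n)$, either statement implies $\mathsf P\ne\mathsf{NP}$.*

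*Proof.* Take $s=0$. The first claim is Theorem 1(i). If $\mathsf P=\mathsf{NP}$, the single set $X_\beta$ in the proof of (ii) can be found in polynomial time. One can then efficiently sample a distribution that gives each of its elements inverse-polynomial probability. ∎

## 4 Quantum sampling advice and Unentangled advice

From now on the training distribution is unrestricted. We begin with what quantum examples can simulate.

**Theorem 2.** *Let $w,\ell$ be length functions with $(\ell(n)-w(n))/\log n\to\infty$. Then $\mathsf{BQP/qpoly}[w]\subseteq\mathsf{BQP/qsamp}_\ell\mathsf{(All)}$, and the same holds relative to every oracle.*

*Proof.* Reduce the error to $1/4$ by repetition, and let the advice be $\psi_1\otimes\dots\otimes\psi_t$. Use the standard splitting of real and imaginary parts by sign:
$$\psi_j(z)=\sum_{e=0}^3\mathrm i^e\gamma_{j,e}(z),\qquad\gamma_{j,e}(z)\ge0,\qquad\sum_{e=0}^3\gamma_{j,e}(z)^2=|\psi_j(z)|^2 .$$
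For large $n$, the triple $(j,e,z)$ fits in $\ell(n)$ bits. Put $D_n(j,e,z,0\cdots0)=\gamma_{j,e}(z)^2/t$.

Given an example, measure its label in the Hadamard basis. With probability $1/2$ the outcome is $+$, which leaves $\sum_v\sqrt{D_n(v)}|v\rangle$. Next measure $j$, which is uniform. Finally, project the register $e$ onto $\frac12\sum_e\mathrm i^{-e}|e\rangle$. This succeeds with probability $1/4$ and leaves $\psi_j$. So each example yields any given $\psi_j$ with probability $1/(8t)$, and we know when it has. With $\lceil8t(n+\ln t)\rceil$ examples we obtain all the $\psi_j$, except with probability at most $\exp(-n)$. ∎

Our main result is that no relativizing simulation does better.

**Theorem 3.** *There is a classical oracle $\mathcal O$ such that, for all length functions $w$ and $\ell$ with $\ell=\omega(\log n)$,*
$$\mathsf{BQP}^{\mathcal O}\mathsf{/qpoly}[w]\subseteq\mathsf{BQP}^{\mathcal O}\mathsf{/qsamp}_\ell\mathsf{(All)}\iff\frac{\ell(n)-w(n)}{\log n}\to\infty .$$
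*When the condition fails, there are $L\in\mathsf{BQP}^{\mathcal O}\mathsf{/qpoly}[w]$ and an infinite set $I$ of lengths with the following property. For every polynomial-time quantum oracle algorithm, every polynomial $p$ and all large $n\in I$, the algorithm computes $L$ on a uniform $n$-bit input with probability at most $\frac12+2^{-n/4}$, given any advice of either of these forms:*

*(a) $|D,h\rangle^{\otimes p(n)}$, for any distribution $D$ and Boolean function $h$ on $\{0,1\}^{\ell(n)}$;*

*(b) the first $p(n)$ output qubits of any circuit of size at most $2^{\ell(n)}$, which may query $\mathcal O$.*

**Corollary 3.1.** $\mathsf{BQP}^{\mathcal O}\mathsf{/mpoly}\subsetneq\mathsf{BQP}^{\mathcal O}\mathsf{/qsamp(All)}\subsetneq\mathsf{BQP}^{\mathcal O}\mathsf{/qpoly}$.

*Proof.* The first inclusion is Theorem 2 with $w=1$, and the second is immediate. The second is strict by the case $w=\ell=n$ of Theorem 3. The language for $w=\ell=\lceil n/2\rceil$ lies in the middle class by Theorem 2. It lies outside the first class because classical advice has form (b). ∎

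Theorem 3 is a consequence of two lemmas, for which we need two notions. A random subset $E$ of a finite set $\Omega$ is *$(K,\varepsilon)$-spread* if
$$\Pr[A\subseteq E]\le\varepsilon^{|A|}\qquad\text{for all }A\subseteq\Omega\text{ with }|A|\le K .$$
A *$(K,S,T)$-algorithm* consists of two computationally unbounded quantum stages, which together make $T\ge1$ queries to a subset of $\Omega$. The first stage reads a hint $\alpha\in\{0,1\}^K$ and outputs $S$ qubits. The second receives these qubits and an input $x$, but not $\alpha$, and outputs a bit.

**Lemma 2.** *Let $X$ be a set of $N$ inputs, and let $b\in\{0,1\}^X$ be uniform. Let $E\subseteq\Omega$ be $(K,\varepsilon)$-spread conditionally on each value of $b$, where $K\ge1$ and $0<K\varepsilon<1$. For a $(K,S,T)$-algorithm, let $\operatorname{succ}(\alpha)$ be the probability that, with oracle $E$ and hint $\alpha$, it outputs $b_x$ on a uniform $x\in X$. Then*
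$$\mathbb E_{b,E}\max_\alpha\Big|\operatorname{succ}(\alpha)-\frac12\Big|\le\sqrt{\frac{S+1}{N}}+6T\sqrt{K\varepsilon}+2^{-K}.$$

Here $K$ may be much larger than $N$, so the hint may contain all of $b$.

*Proof.* For $V\subseteq\Omega$, run the algorithm with hint $\alpha$, oracle $V$ and a uniform input, and measure a uniformly chosen query. Let $\mu_{\alpha,V}$ be the resulting distribution on $\Omega$.

We use the hybrid argument of [21]. With measurements deferred, replacing $V$ by $V'$ moves the final state by at most $2\sum_{i=1}^T\|\Pi\xi_i\|$ in norm. Here $\xi_i$ is the state before the $i$-th query to $V$, and $\Pi$ projects onto queries in $V\triangle V'$. By Cauchy–Schwarz, the success probability on a uniform input changes by at most
$$2T\sqrt{\mu_{\alpha,V}(V\triangle V')}.\tag{1}$$

*Step 1: only a small part of $E$ matters.* Call $\alpha$ bad for $E$ if $\mu_{\alpha,\Delta}(E\setminus\Delta)>4\varepsilon$ for every $\Delta\subseteq E$ with $|\Delta|<K$.

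Fix $\alpha$. Starting from $\Delta_0=\emptyset$, form $\Delta_{i+1}$ by adding to $\Delta_i$ one sample from $\mu_{\alpha,\Delta_i}$. This process is independent of $E$, so $\Delta_K$ is a $K$-element subset of $E$ with probability at most $\varepsilon^K$. For each $E$ for which $\alpha$ is bad, the same event has probability at least $(4\varepsilon)^K$. Thus $\alpha$ is bad with probability at most $4^{-K}$, and some hint is bad with probability at most $2^{-K}$.

As functions of $(b,E)$, choose a hint $\alpha$ and a bit $\beta$ that maximize the probability that the output, XORed with $\beta$, equals $b_x$. From here on, success refers to this corrected output. If $\alpha$ is not bad, choose $\Delta\subseteq E$ with $|\Delta|<K$ and $\mu_{\alpha,\Delta}(E\setminus\Delta)\le4\varepsilon$. Otherwise put $\Delta=\emptyset$.

*Step 2: planting.* Let $W$ be independent of $(b,E)$ and contain each element of $\Omega$ independently with probability $\rho=K\varepsilon$. Put $R=\Delta\cup W$. Then $\mathbb E\,\mu_{\alpha,\Delta}(R\setminus\Delta)\le\rho$. Apply (1) with $V=\Delta$, once for $V'=E$ and once for $V'=R$. Replacing the oracle $E$ by $R$ therefore lowers the expected success probability by at most
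$$2^{-K}+4T\sqrt\varepsilon+2T\sqrt\rho\le2^{-K}+6T\sqrt{K\varepsilon}.\tag{2}$$

*Step 3: $R$ says almost nothing about $b$.* Condition on $b$, and let $\nu$ be the law of $W$. The law of $R$ has density
$$\Lambda(V)=\mathbb E_\Delta\big[\mathbf 1\{\Delta\subseteq V\}\rho^{-|\Delta|}\big]$$
with respect to $\nu$. Let $\Delta'$ be an independent copy of $\Delta$. Since $\Delta\subseteq E$, both copies are $(K,\varepsilon)$-spread. Hence
$$\mathbb E_\nu\Lambda^2=\mathbb E\,\rho^{-|\Delta\cap\Delta'|}\le\mathbb E_\Delta\sum_{A\subseteq\Delta}\rho^{-|A|}\Pr[A\subseteq\Delta']\le\Big(1+\frac\varepsilon\rho\Big)^K\le\exp(1).$$
By Jensen's inequality, the relative entropy of this law with respect to $\nu$ is at most $\ln\mathbb E_\nu\Lambda^2\le1$. As $\nu$ does not depend on $b$, the mutual information in nats satisfies $I(b;R)\le1$.

*Step 4: a random access bound.* We conclude as in Nayak's bound [22]. Let $Q$ be the $S$ qubits produced with hint $\alpha$ and oracle $R$. The bits of $b$ are independent, and $b$ and $R$ are classical, so
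$$\sum_xI(b_x;R\beta Q)\le I(b;R)+I(b;\beta Q\mid R)\le1+(S+1)\ln2 .$$
For each $x$, the corrected output with oracle $R$ is the outcome of a measurement of $R\beta Q$. If it is correct with probability $\frac12+\delta_x$, then data processing and Fano's inequality give $I(b_x;R\beta Q)\ge2\delta_x^2$. The average of the $\delta_x$ is therefore at most $\sqrt{(S+1)/N}$. Adding (2) proves the lemma. ∎

The second lemma provides a spread set whose elements can be found with small advice registers. Call a triple of integers $(n,m,k)$ *admissible* if $n\le k$, $8\log k\le m\le k$, and $k$ exceeds a sufficiently large absolute constant. Let $q$ be the least prime above $k^7$.

**Lemma 3.** *For each admissible triple, there are disjoint sets $P_x$, $x\in\{0,1\}^n$, of $\mathrm{poly}(k)$-bit strings, and the following jointly distributed random objects:*

- *a Boolean table $\pi$ on $\mathrm{poly}(k)$-bit strings;*
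- *sets $H_0,\dots,H_{q-1}\subseteq\{0,1\}^m$, each of size at least $2^{m-1}$;*
- *a set $Z\subseteq\bigcup_xP_x$ and a $\mathrm{poly}(k)$-qubit state $\phi$.*

*They have the following properties.*

*(i) A uniform $\mathrm{poly}(k)$-time algorithm that queries $\pi$ prepares $\phi$ to within $2^{-k}$ from $\bigotimes_y|H_y\rangle$, where $|H_y\rangle$ is the uniform superposition over $H_y$.*

*(ii) There is a uniform $\mathrm{poly}(k)$-time algorithm, using no oracle, for which the following holds except with probability $2^{-k}$ over the random objects. For every $x$, given $x$ and $\phi$, it outputs an element of $Z\cap P_x$ with probability at least $1-2^{-k}$.*

*(iii) Call $\pi$ good if, conditionally on $\pi$, the set $Z$ is $(k2^m,2^{-6k})$-spread. Then $\pi$ is good except with probability $2^{-k}$.*

The proof is given in Appendix A. For $K=k2^m\le4^k$, $\varepsilon=2^{-6k}$ and $T\le2^k$, the bound of Lemma 2 is at most
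$$\sqrt{(S+1)/N}+7\cdot2^{-k}.\tag{3}$$

*Proof of Theorem 3.* Independently for each admissible triple, draw the objects of Lemma 3 and independent uniform bits $b_x$, $x\in\{0,1\}^n$. Put
$$E=\bigcup_{x:\,b_x=1}(Z\cap P_x).\tag{4}$$
The oracle $\mathcal O$ is the disjoint union of all the tables $\pi$ and sets $E$, tagged by their triples. There are countably many choices of $w$, $\ell$, $p$ and algorithm, so it suffices to prove the claims with probability 1 for each choice.

One direction is Theorem 2. For the other, suppose that $(\ell-w)/\log n$ does not tend to infinity. Then there is an integer $c\ge0$ such that $\ell-c\lceil\log n\rceil\le w$ for infinitely many $n$. Set
$$m=\ell-c\lceil\log n\rceil,\qquad k=(2n)^c(n+\ell)^2 .$$
Since $\ell=\omega(\log n)$, the triple $(n,m,k)$ is admissible for large $n$. Let $I$ consist of the $n$ for which it is admissible and $m\le w$. At these lengths put $L(x)=b_x$, and let $L$ be empty elsewhere.

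*Upper bound.* The advice is $\bigotimes_y|H_y\rangle$, with each register padded to $w$ qubits. The algorithm prepares $\phi$, finds $f\in Z\cap P_x$, and accepts if $f\in E$. By Lemma 3 and the Borel–Cantelli lemma, almost surely its error is at most $2\cdot2^{-k}$ for all large $n\in I$.

*Lower bound.* Both forms of advice can be specified by a hint of $K=k2^m\ge(n+\ell)^22^\ell$ bits when $n$ is large.

For form (a), list $h$ and the amplitudes $\sqrt{D(z)}$ rounded to multiples of $2^{-\ell-2n}$. This takes $O((n+\ell)2^\ell)$ bits. After normalization, the resulting state is within $2\cdot2^{-2n}$ of $|D,h\rangle$ in norm. Its $p(n)$-th tensor power is thus within $2^{-n}$ of the true advice. For form (b), the hint is the circuit, which takes $O(\ell2^\ell)$ bits.

In either case, preparing the advice and then running the given algorithm is a $(K,S,T)$-algorithm with $S=\mathrm{poly}(n)$ and $T\le2^\ell+\mathrm{poly}(n)\le2^k$.

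Condition on a good $\pi$ and on the parts of $\mathcal O$ belonging to other triples. Queries to these parts become fixed unitaries. Since $E\subseteq Z$ and $Z$ is independent of $b$, Lemma 2 applies with $N=2^n$. By (3) and Markov's inequality, some hint has success above $\frac12+2^{-n/3}$ with probability at most $\mathrm{poly}(n)2^{-n/6}$.

These probabilities are summable over $n$, as are the probabilities that $\pi$ is not good. Almost surely, then, for all large $n\in I$, every advice of form (a) or (b) has success at most $\frac12+2^{-n/3}+2^{-n}\le\frac12+2^{-n/4}$. ∎

The same lemmas show that the inclusion $\mathsf{BPP/samp}\subseteq\mathsf{P/poly}$ has no relativizing analogue for quantum examples, even under the uniform distributions $U$.

**Proposition 1.** *The oracle in Theorem 3 can be chosen so that neither of $\mathsf{BQP}^{\mathcal O}\mathsf{/qsamp}(U)$ and $\mathsf{BQP}^{\mathcal O}\mathsf{/mpoly}$ contains the other.*

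*Proof.* The proof of Theorem 1(i) is unaffected by a fixed oracle, which gives one direction.

For the other, take for each large $n$ a further independent copy of Lemma 3, with $k=n$ and $m=n-1-\lceil\log q\rceil$. Choose $L$ uniformly at random on the set $X$ of $n$-bit strings beginning with 0. On the remaining strings, put $L(1,y,z)=1$ exactly when $y<q$ and $z\in H_y$. Add $\pi$ and $E=\bigcup_{x\in L}(Z\cap P_x)$ to the oracle. These independent additions do not affect the proof of Theorem 3.

Measure the label and all but the last $m$ input qubits of a uniform example. For each $y<q$, this leaves $|H_y\rangle$ with probability $|H_y|/2^n\ge1/(8q)$. So polynomially many examples supply all these states, and the upper bound above applies. Against classical advice, apply Lemma 2 with $b=L|_X$ and a first stage that copies the advice from the hint. The same Borel–Cantelli argument gives $L\notin\mathsf{BQP}^{\mathcal O}\mathsf{/mpoly}$. ∎

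## 5 Unconditional separations for relational problems

In a relational problem, an input may have many valid outputs, and any one of them is acceptable. Here the oracle can be removed, and the lower bound holds whatever the running time.

**Theorem 4.** *For every length function $\ell(n)\ge n$, there is a relation with outputs of polynomial length such that:*

*(i) A polynomial-time quantum algorithm with polynomial-size quantum advice finds a valid output with probability at least $1-2^{-n}$ on every $n$-bit input.*

*(ii) For every quantum algorithm, every polynomial $p$ and all large $n$, the following holds. For every distribution $D$ on $\{0,1\}^{\ell(n)}$ and every labeling $h:\{0,1\}^{\ell(n)}\to\{0,1\}^{p(n)}$, the algorithm, given $|D,h\rangle^{\otimes p(n)}$, finds a valid output for a uniform $n$-bit input with probability at most $2^{-n/4}$. The same bound holds for $p(n)$ qubits prepared by any circuit of size $2^{\ell(n)}$.*

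For $\ell(n)=n$, part (ii) covers every quantum training set in which each input is labeled with a valid output, however the distribution and the labels are chosen.

*Proof.* Apply Lemma 3 independently for each large $n$, with $m=k=2\ell$. Declare the elements of $Z\cap P_x$ to be the valid outputs for $x$. Almost surely, the guarantee of Lemma 3(ii) holds at all but finitely many lengths. At the exceptional lengths, make the empty string valid. This gives (i), with advice $\phi$.

For (ii), encode the advice by a hint as in the proof of Theorem 3. Including the labels, this takes $2^\ell\mathrm{poly}(n)\le k2^m$ bits. Let $\gamma(\alpha)$ be the probability of finding a valid output for a uniform input with hint $\alpha$.

For the analysis only, draw $b$ and define $E$ by (4). Consider the one-query algorithm that runs the given algorithm and answers 1 exactly when the output lies in $P_x\cap E$. It is always correct when $b_x=0$. When $b_x=1$, it is correct exactly when the output is valid. So for fixed $Z$ and $\alpha$,
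$$\mathbb E_b\operatorname{succ}(\alpha)=\tfrac12+\tfrac12\gamma(\alpha).$$
Conditionally on a good $\pi$, Lemma 2 and (3) now give $\mathbb E\max_\alpha\gamma(\alpha)\le\mathrm{poly}(n)2^{-n/2}$. By Markov's inequality and Borel–Cantelli, almost surely $\max_\alpha\gamma(\alpha)\le2^{-n/3}$ for all large $n$. Rounding adds at most $2^{-n}$. There are countably many algorithms and polynomials, so almost every draw satisfies the theorem. ∎

## 6 Conclusions

With a free choice of distribution, classical training sets recover all of classical advice [5]. We have shown that the quantum analogue fails, unconditionally for relations and relative to a classical oracle for languages. Relative to that oracle, quantum examples on $n$-bit strings simulate unentangled registers of $w(n)$ qubits exactly when $n-w(n)=\omega(\log n)$. For samplable distributions, any superlogarithmic amount of classical advice already escapes both kinds of training set.

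The separation for languages without an oracle remains open, and would imply $\mathsf{PP}\not\subseteq\mathsf{P/poly}$.

## Appendix A. Proof of Lemma 3

All estimates below are for sufficiently large $k$. Recall that $k^7<q\le2k^7$, and set
$$r=2k,\qquad t=k^4,\qquad d=2tr+n\le5k^5,\qquad M=2^m,\qquad\Sigma=\mathbb F_q^r .$$
Then $rd\le q/2$, $q\le M$ and $qM<2^r$.

For $f\in\mathbb F_q[Y]$ and $y\in\mathbb F_q$, write
$$J_y(f)=\big(f(y),f'(y),\dots,f^{(r-1)}(y)\big)\in\Sigma,\qquad J(f)=(J_y(f))_y\in G:=\Sigma^q .$$
Let $f_x=Y^{2tr}\sum_{i=1}^nx_iY^{i-1}$ and $P_x=\{f_x+g:\deg g<2tr\}$. These are disjoint sets of polynomials of degree less than $d$.

For each $y$, choose independently:

- a uniform bijection $\pi_y:\Sigma\to\{0,\dots,|\Sigma|-1\}$;
- a uniform set $H_y\subseteq\{0,\dots,M-1\}$ that omits exactly $\lceil k^3M/q\rceil$ elements.

The table $\pi$ lists the bits of all values of the maps $\pi_y$ and $\pi_y^{-1}$. Define
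$$B_y=\pi_y^{-1}\big(\{jM+z:\ 0\le j<\lfloor|\Sigma|/M\rfloor,\ z\in H_y\}\big),$$
$$\phi=\bigotimes_y|B_y\rangle,\qquad Z=\Big\{f\in\bigcup_xP_x:\ J_y(f)\in B_y\text{ for all }y\Big\}.$$
Over the choice of both $\pi$ and the $H_y$, the $B_y$ are independent uniform subsets of $\Sigma$ of a fixed density $1-\theta$, where
$$\theta\le\frac{k^3}q+\frac1M+\frac M{|\Sigma|}\le\frac{2k^3}q .$$

**Property (i).** Adjoin to $|H_y\rangle$ a uniform superposition over $j$. Compute $\pi_y^{-1}(jM+z)$ into a new register, and erase $jM+z$ using $\pi_y$. The result is $|B_y\rangle$. The superposition over $j$ can be prepared with exponentially small error in polynomial time.

**Property (ii).** The *weight* of $e\in G$ is the number of $y$ with $e_y\ne0$. Put $s_j(e)=\langle e,J(Y^j)\rangle$, and call $s(e)=(s_j(e))_{0\le j<2tr}$ the syndrome of $e$.

We first show that an $e$ of weight at most $t$ can be recovered efficiently from its syndrome. Differentiating $(X-y)^{-1}=\sum_jy^jX^{-j-1}$ with respect to $y$ gives
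$$\sum_{j\ge0}s_j(e)X^{-j-1}=\sum_y\sum_{i<r}\frac{i!\,e_{y,i}}{(X-y)^{i+1}} .$$
The right side is a proper rational function whose denominator has degree at most $tr$. The first $2tr$ coefficients determine it, because a nonzero difference of two such functions has a denominator of degree at most $2tr$, and so cannot be $O(X^{-2tr-1})$. It is found in polynomial time by Padé approximation, which is a linear system. Since $r<q$, its partial fraction expansion gives $e$.

Let $\zeta$ be the standard primitive complex $q$-th root of unity, and write
$$\phi(v)=|G|^{-1/2}\sum_e\hat\phi(e)\zeta^{\langle e,v\rangle}.$$
Split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ according to whether $e$ has weight at most $t$. Under $|\hat\phi|^2$, the coordinates of $e$ are independent and each is nonzero with probability $\theta$. Hence $\delta:=\|\phi_{\rm hi}\|^2$ is the same for every draw, and
$$\delta\le2^{-t}(1+\theta)^q\le2^{-k^4}\exp(2k^3).$$

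On input $x$, the algorithm proceeds as follows.

1. Transform $\phi$ into $\sum_e\hat\phi(e)|e\rangle$. Measure whether the weight is at most $t$, and abort if it is not.
2. Multiply $|e\rangle$ by $\zeta^{\langle e,J(f_x)\rangle}$.
3. Compute $s(e)$, and erase $e$ with the decoder.
4. Apply the Fourier transform over $\mathbb F_q^{2tr}$. Measure the coefficients of a polynomial $g$, and output $f_x+g$.

Since $\langle s(e),g\rangle=\langle e,J(g)\rangle$, the amplitude of the output $f\in P_x$ is $q^{-tr}|G|^{1/2}\phi_{\rm lo}(J(f))$. If $f\notin Z$, then $\phi(J(f))=0$, so $\phi_{\rm lo}(J(f))=-\phi_{\rm hi}(J(f))$. The failure probability is therefore at most
$$\delta+q^{-2tr}|G|\sum_{f\in P_x}|\phi_{\rm hi}(J(f))|^2 .$$

The law of $\phi$ is invariant under translations of $G$, and the map $\phi\mapsto\phi_{\rm hi}$ commutes with translations. So $\mathbb E|\phi_{\rm hi}(v)|^2=\delta/|G|$ for every $v$, and the expected failure probability is at most $2\delta$. By Markov's inequality and a union bound, the failure probability exceeds $2^{-k-1}$ for some $x$ with probability at most $2^{n+k+2}\delta\le2^{-k}$. Implementing the gates to total error $2^{-k-1}$ proves (ii).

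**Property (iii).** For a set $A$ of polynomials of degree less than $d$, put
$$\Gamma(A)=\{(y,J_y(f)):y\in\mathbb F_q,\ f\in A\},$$
$$\Gamma_\pi(A)=\{(y,\pi_y(\sigma)\bmod M):(y,\sigma)\in\Gamma(A)\}.$$
We claim that, except with probability $2^{-k}$ over $\pi$,
$$|\Gamma_\pi(A)|\ge q|A|/4\qquad\text{whenever }|A|\le M/2^{10}.\tag{5}$$

Fix such an $A$ of size $a\ge1$. By Lemma 4 in Appendix B, $qa/2\le|\Gamma(A)|\le qa$. Reveal the values $\pi_y(\sigma)$ for $(y,\sigma)\in\Gamma(A)$ one at a time. Call a step a repeat if its residue modulo $M$ has already occurred for the same $y$.

At each step, at most $a$ residues have occurred for that $y$. Each residue class has at most $2|\Sigma|/M$ members, and at least $|\Sigma|/2$ values are unused. The conditional probability of a repeat is thus at most $4a/M\le2^{-8}$.

Failure of (5) for $A$ requires more than $qa/4$ repeats. This has probability at most $2^{qa}2^{-8qa/4}=2^{-qa}$. There are at most $q^{da}$ sets of size $a$, and $\sum_{a\ge1}(q^d2^{-q})^a\le2^{-k}$. This proves the claim.

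Now fix $\pi$ satisfying (5), and let $|A|\le kM$. Applying (5) to a subset of size $\min(|A|,M/2^{10})\ge|A|/(2^{10}k)$ gives
$$|\Gamma_\pi(A)|\ge\frac{q|A|}{2^{12}k}.$$
The event $A\subseteq Z$ requires $z\in H_y$ for every $(y,z)\in\Gamma_\pi(A)$. The $H_y$ are independent, and each contains any $j$ given elements with probability at most $(1-k^3/q)^j$. Therefore
$$\Pr[A\subseteq Z\mid\pi]\le\exp\big(-k^2|A|/2^{12}\big)\le2^{-6k|A|}.\qquad∎$$

## Appendix B. Expansion of multiplicity codes

The following lemma is a version of the theorem of Kalev and Ta-Shma [17]. We prove the form we need by their differential-equation method. The notation $J_y$ and $\Gamma$ is that of Appendix A.

**Lemma 4.** *Let $q$ be prime and $rd<q$. If $A\subseteq\mathbb F_q[Y]$ consists of polynomials of degree less than $d$ and $q|A|<2^r$, then $|\Gamma(A)|\ge(q-rd)|A|$.*

*Proof.* By induction on $|A|$, it suffices to find $f\in A$ such that at least $q-rd$ of the pairs $(y,J_y(f))$ come from no other member of $A$.

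There are fewer than $2^r$ vectors $J_y(g)$ with $g\in A$ and $y\in\mathbb F_q$. So some nonzero multilinear polynomial in $X_0,\dots,X_{r-1}$ vanishes on all of them. Let $Q$ be a nonzero polynomial of least total degree that vanishes on all of them. Then $1\le\deg Q\le r<q$.

Write $Q_i=\partial Q/\partial X_i$, and let $X_j$ be the last variable occurring in $Q$. The polynomial $Q_j$ is nonzero and has smaller degree than $Q$. It is therefore nonzero at $J_{y_0}(f)$ for some $f\in A$ and some $y_0$.

Write $Q[g]=Q(g,g',\dots,g^{(r-1)})\in\mathbb F_q[Y]$, and define $Q_i[g]$ likewise. For $g\in A$, these polynomials have degree less than $rd<q$. Hence $Q[g]=0$ for all $g\in A$, while $Q_j[f]$ is nonzero at $q-rd$ or more points.

Take such a point $y$, and suppose that some $g\in A\setminus\{f\}$ has $J_y(g)=J_y(f)$. Then $g-f$ vanishes at $y$ to some order $e$ with $r\le e<d<q$. For $i\le j$, its $i$-th derivative vanishes at $y$ to order exactly $e-i$. Taylor expansion gives
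$$0=Q[g]-Q[f]=\sum_{i\le j}Q_i[f]\,(g-f)^{(i)}+\big(\text{terms containing at least two factors }(g-f)^{(i)},\ i\le j\big).$$
The term with $i=j$ vanishes at $y$ to order exactly $e-j\ge1$, and every other term vanishes to higher order. This is a contradiction. ∎
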